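# Least Squares with a Quadratic Constraint: A Proof by Chords

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of Gander's comparison identities for least squares with a quadratic equality constraint, and of his theorem that the minimizers are the stationary points with the largest multiplier. The theorem assumes that the constraint is feasible and that its radius exceeds the smallest feasible one. Under Gander's rank condition we also obtain his description of all stationary points. Neither the Lagrange multiplier rule nor a matrix decomposition is used.

*Subject Classifications:* AMS: 65F20, 90C20.

## 1. Introduction

Given real matrices $A$ $(m\times n)$ and $C$ $(p\times n)$, vectors $b$ and $d$, and a number $\alpha>0$, we study the problem

$$\|Ax-b\|=\min\quad\text{subject to}\quad\|Cx-d\|=\alpha, \tag{1.1}$$

where the norm is Euclidean. The main result of Gander [4] is an identity comparing two stationary points of (1.1), together with its consequence that the minimum belongs to the largest multiplier. He obtains the identity and a companion by two separate eliminations. He then describes all stationary points by means of the generalised singular value decomposition.

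We work instead with the chord joining two feasible points. Multiplying the two stationarity conditions by this chord gives two scalar equations, whose sum and difference yield all the identities (Sect. 3). The chords issuing from a minimizer produce its multiplier (Sect. 4). These two sections prove the main result. In Sects. 5 and 6 one projection replaces the decomposition. The results are known, and the contribution lies in the proofs, which are compared with earlier ones in Sect. 7.

## 2. Assumptions and Notation

We write $s=Ax-b$ and $r=Cx-d$ for the residuals of $x$, and $s_i,r_i$ for those of $x_i$. The feasible set is $F=\{x:\|r\|=\alpha\}$. The following two assumptions are those of [4]. Each statement below says which of them it needs.

*Assumption 1.* $F\neq\emptyset$ and $\alpha>\min_x\|Cx-d\|$.

A point with $C^Tr=0$ minimizes $\|Cx-d\|$. Hence Assumption 1 implies

$$C^Tr\neq0\quad\text{for all }x\in F. \tag{2.1}$$

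*Assumption 2.* The rank condition: $Av=0$ and $Cv=0$ only for $v=0$.

## 3. The Normal Equations and the Comparison Identities

The *normal equations* for a vector $x$ and a *multiplier* $\lambda$ are

$$A^Ts+\lambda C^Tr=0, \tag{3.1}$$

$$\|r\|=\alpha. \tag{3.2}$$

Our first theorem contains Theorem 1, Corollary 1 and Theorem 2 of [4], in that order. It needs neither assumption.

**Theorem 1.** *Let $(x_1,\lambda_1)$ and $(x_2,\lambda_2)$ satisfy the normal equations. Put $h=x_2-x_1$ and $q=\frac12\|Ch\|^2$. Then*

$$\|s_2\|^2-\|s_1\|^2=(\lambda_1-\lambda_2)\,q, \tag{3.3}$$

$$\|Ah\|^2=-(\lambda_1+\lambda_2)\,q, \tag{3.4}$$

$$(\lambda_1+\lambda_2)\left(\|s_2\|^2-\|s_1\|^2\right)=(\lambda_2-\lambda_1)\|Ah\|^2. \tag{3.5}$$

*Proof.* Since $Ch=r_2-r_1$, the three numbers $-r_1^TCh$, $r_2^TCh$ and $q$ all equal $\alpha^2-r_1^Tr_2$. Multiplying (3.1) by $h^T$ and using $Ah=s_2-s_1$ therefore gives

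$$s_1^T(s_2-s_1)=\lambda_1q,\qquad s_2^T(s_2-s_1)=-\lambda_2q. \tag{3.6}$$

The sum of these equations is (3.3) and their difference is (3.4). Both sides of (3.5) thus equal $(\lambda_1^2-\lambda_2^2)q$. □

With (3.4) at hand, the degenerate case $q=0$ is easy to exclude. This gives Lemma 1 and the first part of Corollary 2 of [4].

**Corollary 1.** *Let Assumption 1 hold.*

(i) *If $\lambda_1>\lambda_2$ in Theorem 1, then $\|s_1\|<\|s_2\|$, $Ch\neq0$, $Ah\neq0$ and $\lambda_1+\lambda_2<0$.*

(ii) *If Assumption 2 also holds and a solution of the normal equations has a multiplier $\tilde\lambda>0$, then all other solutions have multipliers below $-\tilde\lambda$.*

*Proof.* (i) If $q=0$, then $r_1=r_2$, and $s_1=s_2$ by (3.4). Now (3.1) gives $(\lambda_1-\lambda_2)C^Tr_1=0$, contrary to (2.1). So $q>0$, and (3.3) gives $\|s_1\|<\|s_2\|$. In particular $Ah\neq0$, and (3.4) gives $\lambda_1+\lambda_2<0$.

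(ii) If $\lambda_1=\lambda_2>0$, then (3.4) forces $Ah=0$ and $Ch=0$, so $h=0$. Any other solution therefore has a multiplier different from $\tilde\lambda$, and (i) applies. □

## 4. Characterization of the Minimizers

It remains to show that a minimizer exists and satisfies the normal equations. Let

$$H(\lambda)=A^TA+\lambda C^TC.$$

**Lemma 1.** *Under Assumption 1, every solution $x$ of (1.1) satisfies (3.1) for some $\lambda$, and $H(\lambda)$ is positive semidefinite.*

*Proof.* Put $u=A^Ts$ and $g=C^Tr\neq0$. Whenever $x+th\in F$, minimality gives

$$2t\,u^Th+t^2\|Ah\|^2\geq0. \tag{4.1}$$

If $Ch=0$, every $t$ is admissible, and so $u^Th=0$. If $Ch\neq0$, the other end of the chord in direction $h$ is at $t=-2g^Th/\|Ch\|^2$. Substituting this value, we obtain

$$(g^Th)\left\{(g^Th)\|Ah\|^2-(u^Th)\|Ch\|^2\right\}\geq0, \tag{4.2}$$

which is also true when $Ch=0$.

The first factor changes sign across the hyperplane $g^Th=0$. The second factor is continuous, so it must vanish on this hyperplane. Thus $g^Th=0$ implies $(u^Th)\|Ch\|^2=0$, and hence $u^Th=0$, the case $Ch=0$ having been settled above. It follows that $u=-\lambda g$ for some $\lambda$, which is (3.1).

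Now (4.2) reads $(g^Th)^2\,h^TH(\lambda)h\geq0$. So $h^TH(\lambda)h\geq0$ off the hyperplane, and by continuity everywhere. □

**Theorem 2.** *Under Assumption 1, the normal equations have a solution with a largest multiplier $\hat\lambda$. A vector $x$ solves (1.1) if and only if $(x,\hat\lambda)$ solves the normal equations.*

*Proof.* As $x$ varies, the pairs $(s,r)$ fill an affine subspace of $\mathbb R^{m+p}$. Those with $\|r\|=\alpha$ form a nonempty closed set. A point of this set nearest to the origin minimizes $\|s\|^2+\alpha^2$, so (1.1) has a solution.

Every solution of (1.1) has a multiplier by Lemma 1, and no multiplier is larger by Corollary 1(i). By (3.3), all solutions of the normal equations with this multiplier have the same $\|s\|$. □

This proves the main result, including the second part of Corollary 2 of [4]. Assumption 2 was not needed for Theorem 2.

## 5. All Solutions of the Normal Equations

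With $c(\lambda)=A^Tb+\lambda C^Td$, Eq. (3.1) is the linear system

$$H(\lambda)x=c(\lambda). \tag{5.1}$$

Let Assumption 2 hold. Then $H(1)$ is positive definite, so the polynomial $\det H(\lambda)$ has only finitely many zeros. Away from them, (5.1) has a unique solution $x(\lambda)$, with residual $r(\lambda)$. The *length function* $f(\lambda)=\|r(\lambda)\|^2$ is rational. We also note that

$$H(\lambda)v=0\ \text{ and }\ Cv=0\quad\text{imply}\quad v=0, \tag{5.2}$$

because then $\|Av\|^2=v^TH(\lambda)v=0$.

The next theorem contains Lemma 2 and Theorem 3 of [4].

**Theorem 3.** *Let Assumption 2 hold, let $\lambda_0$ be real, and let $N$ be the null space of $H(\lambda_0)$.*

(i) *If (5.1) is inconsistent at $\lambda_0$, then $f$ has a pole there.*

(ii) *If it is consistent, then $x(\lambda)$ and $f(\lambda)$ have finite limits $x_0$ and $f_0$ as $\lambda\to\lambda_0$. The solutions of the normal equations with multiplier $\lambda_0$ are exactly*

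$$x=x_0+v,\qquad v\in N,\qquad\|Cv\|^2=\alpha^2-f_0. \tag{5.3}$$

*There is none if $f_0>\alpha^2$ and exactly one if $f_0=\alpha^2$. If $f_0<\alpha^2$, there are at least two when $N\neq\{0\}$ and none when $N=\{0\}$.*

*Proof.* Let $P$ be the orthogonal projector onto $N$. As $H(\lambda_0)$ is symmetric, $PH(\lambda_0)=0$, and consistency means $Pc(\lambda_0)=0$. For $\lambda\neq\lambda_0$ near $\lambda_0$, write (5.1) as

$$c(\lambda_0)-H(\lambda_0)x(\lambda)=(\lambda-\lambda_0)C^Tr(\lambda).$$

Applying $P$ gives

$$PC^Tr(\lambda)=\frac{Pc(\lambda_0)}{\lambda-\lambda_0}. \tag{5.4}$$

This proves (i). In case (ii) the right hand side of (5.4) is zero, so

$$\begin{pmatrix}H(\lambda)\\ PC^TC\end{pmatrix}x(\lambda)=\begin{pmatrix}c(\lambda)\\ PC^Td\end{pmatrix}. \tag{5.5}$$

The matrix $M(\lambda)$ of this system has full column rank even at $\lambda_0$. Indeed, a null vector $v$ of $M(\lambda_0)$ lies in $N$ and satisfies $\|Cv\|^2=v^TPC^TCv=0$, so $v=0$ by (5.2). The left inverse $(M^TM)^{-1}M^T$ is therefore continuous at $\lambda_0$. Hence $x(\lambda)$ tends to a solution $x_0$ of (5.5) at $\lambda_0$, and $f(\lambda)$ tends to $f_0=\|r_0\|^2$.

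By the first block row, the solutions of (5.1) at $\lambda_0$ are the vectors $x_0+v$ with $v\in N$. By the second, $r_0$ is orthogonal to $Cv$, so

$$\|C(x_0+v)-d\|^2=f_0+\|Cv\|^2.$$

This gives (5.3). The count follows because $\|Cv\|$ is a norm on $N$, by (5.2). □

## 6. The Solution of the Constrained Problem

We can now recover the case distinction of [4, Sect. 6]. Let both assumptions hold. Since $C\neq0$, the smallest eigenvalue of $H(\lambda)$ is negative for large negative $\lambda$. It is positive at $\lambda=1$, so it vanishes somewhere. The problem $A^TAv=\mu C^TCv$ therefore has real eigenvalues, finitely many by Sect. 5. Let $\mu$ be the smallest.

**Corollary 2.** *Let Assumptions 1 and 2 hold.*

(a) *If the secular equation $f(\lambda)=\alpha^2$ has a root greater than $-\mu$, then $\hat\lambda$ is its largest root and $x(\hat\lambda)$ is the only solution of (1.1).*

(b) *Otherwise $\hat\lambda=-\mu$, and the solutions of (1.1) are given by (5.3) with $\lambda_0=-\mu$.*

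*Proof.* An eigenvector $v$ for $\mu$ has $Cv\neq0$ by (5.2). Lemma 1 and Theorem 2 give

$$0\leq v^TH(\hat\lambda)v=(\hat\lambda+\mu)\|Cv\|^2,$$

so $\hat\lambda\geq-\mu$. For $\lambda>-\mu$ the matrix $H(\lambda)$ is nonsingular, and the multipliers in this range are exactly the roots of the secular equation there. Both cases now follow from Theorems 2 and 3. □

## 7. Earlier Proofs

For the sphere, that is $C=I$ and $d=0$, the ordering of stationary values by their multipliers is due to Forsythe and Golub [3]. As reported in [4, Sect. 8], Kahan proved (3.3) for this case in an unpublished manuscript, and Spjøtvoll [7] found an equivalent formula.

Short recent proofs for spheres, with a general quadratic objective, are given by Zhou, Bai and Li [10, Lemma 2.1] and by Wang, Song and Xia [8, Lemma 3.1 and Remark 3.1]. Like Gander, they pair each stationarity condition with each of the two points and eliminate among the four resulting relations. Gander needs four more relations for (3.5). The two equations (3.6) replace all of these, for arbitrary $C$ and $d$, and leave nothing to eliminate. The evaluation of $q$ with which our proof begins is also used in [8]. A similar computation with weighted pairs of vectors occurs in a Hilbert space lemma of Crandall and Pazy [2].

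The trust region literature offers another route; see Sorensen [6], Moré [5], and the concise version of Wu and Xia [9, Sect. 2.1]. There one takes a multiplier from the Lagrange rule and expands the Lagrange function to second order. Semidefiniteness of its Hessian is then read off from the second intersection of a line with the constraint surface. We have borrowed this use of the second intersection. What Lemma 1 adds is that the same inequality (4.2) also produces the multiplier, so the Lagrange rule and the implicit function theorem behind it are not needed.

That second order expansion, made at both $x_1$ and $x_2$, also leads quickly to Theorem 1, and it is the closest relative of our proof. Equations (3.6) are equivalent to the two expansions, but they are obtained without forming the Lagrange function or its Hessian. For Theorem 1 alone, the saving over this route is small.

Singular multipliers are treated in [4] with the generalised singular value decomposition, and in [10, Lemma 2.4] with an eigendecomposition. Equation (5.4) replaces these coordinate calculations. It applies at every eigenvalue, whether or not $H(\lambda_0)$ is semidefinite. Completing a singular system by conditions from its null space is a standard device, and Adachi, Iwata, Nakatsukasa and Takeda [1] use a form of it for the hard case of the trust region problem.

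## 8. Final Remarks

Gander notes in [4, Sect. 11] that his identities extend to general quadratic objectives. Our proof of (3.3) extends as well. Let $\varphi$ be any quadratic function, and suppose that $x_1,x_2\in F$ satisfy $\nabla\varphi(x_i)=-2\lambda_iC^Tr_i$. Since $\nabla\varphi$ is affine, the trapezoidal rule along the chord is exact, and

$$\varphi(x_2)-\varphi(x_1)=\tfrac12\left(\nabla\varphi(x_1)+\nabla\varphi(x_2)\right)^Th=(\lambda_1-\lambda_2)\,q.$$

We have not revisited the inequality constraint, the dual equations or the smoothing application of [4].
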